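# A Short Proof of the Optimal Rate of AG-EG for Stochastic Variational Inequalities with Separable Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the stochastic *accelerated gradient-extragradient* (AG-EG) algorithm for strongly monotone variational inequalities (VIs). Yuan et al. [2023] established its optimal rate on unbounded domains through a bootstrapping argument that bounds the iterates. We show that this argument is unnecessary. One potential, a squared distance plus a weighted function gap, grows by at most the variance of each step, and summing this inequality proves their main theorem with the same assumptions, step sizes and constants. The same one-step inequality handles the direct and Euclidean proximal variants. For the direct variant, it also corrects the published step size threshold, which we show to be too large.

## 1 Introduction

Convex minimization, convex-concave saddle-point problems and monotone games can all be written as a variational inequality [Facchinei and Pang, 2003]: given a closed convex set $\mathcal Z\subseteq\mathbb R^n$, find $z^*\in\mathcal Z$ with

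$$\langle \mathcal W(z^*),z^*-z\rangle\le 0\quad\forall z\in\mathcal Z,\qquad \mathcal W=\nabla\mathcal F+\mathcal H+J'. \tag{1}$$

Here $\mathcal F$ is $L$-smooth and $\mu$-strongly convex, $\mathcal H$ is monotone and $M$-Lipschitz, and $J'$ is a subgradient of a simple convex function $J$. Only noisy evaluations of $\nabla\mathcal F$ and $\mathcal H$ are available.

The main theorem of Yuan et al. [2023, Theorem 2.5] bounds the error of one epoch of AG-EG. With scheduled restarting, it gives the iteration complexity

$$\mathcal O\left(\Big(\sqrt{\tfrac L\mu}+\tfrac M\mu\Big)\log\tfrac1\varepsilon+\tfrac{\sigma^2}{\mu^2\varepsilon^2}\right),$$

whose deterministic part meets the lower bound of Zhang et al. [2022].

Their proof weights the iterations so that the function gaps telescope. The squared distances then carry increasing weights, and summation by parts leaves a multiple of $\sum_t\mathbb E\|z_t-z^*\|^2$. To control this sum, they derive and solve a second recursion for its partial sums, deduce a bound on every iterate, and substitute that bound back.

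We give the squared distance weight one at every step. The mismatch between consecutive weights then falls on the gap, where it has the favorable sign and can be dropped. The sum of distances never appears. Beck and Teboulle [2009] used this normalization for accelerated minimization with backtracking, and our observation is that it removes the bootstrapping from the analysis of AG-EG at no cost in the constants. Further related work is discussed in §A.

### 1.1 Main Contributions

(1) We prove the main theorem of Yuan et al. [2023], for all values of its parameters, from one lemma and one telescoping sum [§2.4, Theorem 2.5]. The complete proof consists of §B.1, §B.2 and §C.1. It uses no summation by parts, Grönwall-type recursion, bound on the iterates, or prox-mapping lemma.

(2) We obtain the rate of the direct approach, originally proved separately, by substitution into the same lemma [§2.3, Theorem 2.3]. One constant in the published statement has to be changed [Remark 2.4].

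**Organization.** Section 2 states the results, numbered to match their counterparts in Yuan et al. [2023]. Section 3 specializes them to saddle-point problems, and Section 4 concludes. The appendix contains related work and the proofs.

**Notation.** The norm is Euclidean, and $a\vee b=\max(a,b)$.

## 2 Analysis of the Accelerated Gradient-Extragradient Algorithm

### 2.1 Setting and Assumptions

Until §2.5 we take $\mathcal Z=\mathbb R^n$ and $J=0$, as in the original theorem. Thus $z^*$ is the unique zero of $\nabla\mathcal F+\mathcal H$.

**Assumption 2.1 (Curvature and monotonicity)** *There are constants $L\ge\mu>0$ and $M\ge0$ such that, for all $z,z'$,*

$$\tfrac\mu2\|z-z'\|^2\le\mathcal F(z)-\mathcal F(z')-\langle\nabla\mathcal F(z'),z-z'\rangle\le\tfrac L2\|z-z'\|^2, \tag{2}$$

$$\langle\mathcal H(z)-\mathcal H(z'),z-z'\rangle\ge0,\qquad\|\mathcal H(z)-\mathcal H(z')\|\le M\|z-z'\|.$$

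**Assumption 2.2 (Stochastic oracles)** *At every $z$, the estimators $\nabla\tilde{\mathcal F}(z;\xi)$ and $\tilde{\mathcal H}(z;\zeta)$ are unbiased, and*

$$\mathbb E\|\nabla\tilde{\mathcal F}(z;\xi)-\nabla\mathcal F(z)\|^2\le\sigma_{\rm Str}^2,\qquad\mathbb E\|\tilde{\mathcal H}(z;\zeta)-\mathcal H(z)\|^2\le\sigma_{\rm Bil}^2.$$

Samples are independent of each other and of the starting point $z_0$, which may be random with finite second moment. Throughout, we fix arbitrary $r\in(0,1)$ and $\beta>0$, and put

$$3\sigma^2=\tfrac1{1-r}\sigma_{\rm Str}^2+\big(2+\tfrac1\beta\big)\sigma_{\rm Bil}^2,\qquad R^2=\mathbb E\|z_0-z^*\|^2.$$

### 2.2 The AG-EG Iteration

Given $\alpha_t\in(0,1]$ and $\eta_t>0$, AG-EG sets $z^{\rm ag}_{-1/2}=z_0$ and computes, for $t\ge1$,

$$
\begin{aligned}
z^{\rm md}_{t-1}&=(1-\alpha_t)z^{\rm ag}_{t-3/2}+\alpha_tz_{t-1},\\
z_{t-1/2}&=z_{t-1}-\eta_t\big[\nabla\tilde{\mathcal F}(z^{\rm md}_{t-1};\xi_{t-1/2})+\tilde{\mathcal H}(z_{t-1};\zeta_{t-1/2})\big],\\
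z_t&=z_{t-1}-\eta_t\big[\nabla\tilde{\mathcal F}(z^{\rm md}_{t-1};\xi_{t-1/2})+\tilde{\mathcal H}(z_{t-1/2};\zeta_t)\big],\\
z^{\rm ag}_{t-1/2}&=(1-\alpha_t)z^{\rm ag}_{t-3/2}+\alpha_tz_{t-1/2}.
\end{aligned}\tag{3}
$$

By Lipschitz continuity and the variance bounds, every iterate has a finite second moment.

### 2.3 The Direct Approach

The direct approach adds $\mu(z_{t-1}-z^{\rm md}_{t-1})$ inside the first square bracket of (3), and $\mu(z_{t-1/2}-z^{\rm md}_{t-1})$ inside the second.

**Theorem 2.3 (Rate of the direct approach)** *Under Assumptions 2.1 and 2.2, let $M_\mu\le M+\mu$ be a Lipschitz constant of $z\mapsto\mathcal H(z)+\mu z$, and set*

$$\kappa=\frac{L-\mu}{\mu}+\frac{(1+\beta)M_\mu^2}{\mu^2},\qquad\bar\alpha=\frac r{1+\sqrt{1+r\kappa}}.$$

*If $\alpha_t\in(0,\bar\alpha]$ and $\eta_t=\alpha_t/\mu$ for all $t$, then the direct approach satisfies*

$$\mathbb E\|z_t-z^*\|^2\le\frac L\mu R^2\prod_{s=1}^t(1-\alpha_s)+\frac{3\sigma^2}{\mu^2}\sum_{s=1}^t\alpha_s^2\prod_{\tau=s+1}^t(1-\alpha_\tau). \tag{4}$$

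The proof is in §B.3.

**Remark 2.4** The published statement has $L/\mu+1$ in place of $L/\mu$ in (4), and $\kappa_\beta=L/\mu+(1+\beta)M^2/\mu^2$ in place of $\kappa$. Its proof keeps the Lipschitz constant $M$ after shifting $\mathcal H$, and the resulting statement fails for general monotone $\mathcal H$.

For a counterexample, take $\mathcal F(z)=z^2/2$ and $\mathcal H(z)=10z$ on $\mathbb R$, with no noise, $z_0=1$, $r=0.999$ and $\beta=0.001$. The step $\alpha_t\equiv\alpha=0.09$ is below the published threshold, because $2\alpha+\kappa_\beta\alpha^2=0.99891\le r$. The iteration gives $z_t=0.9901^t$. Hence $z_{10}^2>0.81$, whereas the published bound is $2\cdot0.91^{10}<0.78$.

The correction preserves the order $1/\bar\alpha=\mathcal O(\sqrt{L/\mu}+M/\mu)$ and does not affect the main theorem below.

### 2.4 Scheduled Restarting

**Theorem 2.5 (Main theorem: rate of one epoch)** *Under Assumptions 2.1 and 2.2, fix $T\ge1$ and $\Gamma>0$, and run (3) with*

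$$\alpha_t=\frac2{t+1},\quad\eta_t=\frac t{K+ct},\quad\text{where}\quad K=\frac{2L}r\vee B,\quad B=\frac{\sigma\sqrt T(T+1)}\Gamma,\quad c=\sqrt{\frac{1+\beta}r}\,M. \tag{5}$$

*Then*

$$\mathbb E\|z^{\rm ag}_{T-1/2}-z^*\|^2\le\frac{2(K+cT)}{\mu T(T+1)}\Big(R^2+(B\eta_1)^2\Gamma^2\Big). \tag{6}$$

*In particular, if $\Gamma=CR$ with $C>0$, then with $A=1+(CB\eta_1)^2$,*

$$\mathbb E\|z^{\rm ag}_{T-1/2}-z^*\|^2\le\frac2{\mu(T+1)}\left(\frac{2L}{rT}+A\sqrt{\frac{1+\beta}r}\,M\right)R^2+\frac{2(\frac1C+C)\sigma}{\mu\sqrt T}\,R. \tag{7}$$

The proof is in §B.2.

**Remark 2.6** For $\Gamma=CR$, the step sizes (5) and the bound (7) are equations (13) and (14) of Yuan et al. [2023], except that their prefactor is $A=1+C^2B\eta_1$. Ours is no larger, since $B\eta_1\le K\eta_1\le1$.

**Remark 2.7** The bound $\mathbb E\|z_t-z^*\|^2\le AR^2$ for $t\le T$, on which the original proof rests, follows immediately from inequality (12) below. We never use it.

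The restarting step is standard [Ghadimi and Lan, 2013, Yuan et al., 2023], and we include it for completeness. If $R\le\Gamma$, then (6) and $K\le2L/r+B$ give

$$\mathbb E\|z^{\rm ag}_{T-1/2}-z^*\|^2\le\left(\frac{8L}{r\mu T^2}+\frac{4c}{\mu T}+\frac{4\sigma}{\mu\Gamma\sqrt T}\right)\Gamma^2.$$

Take $\Gamma_0\ge R$ and $0<\varepsilon<\Gamma_0$, and put $\Gamma_s^2=e^{-s}\Gamma_0^2$. Epoch $s$ starts from the preceding output, uses $\Gamma=\Gamma_{s-1}$, and has length

$$T_s=\left\lceil\sqrt{\frac{72L}{r\mu}}+\frac{36c}\mu+\Big(\frac{36\sigma}{\mu\Gamma_{s-1}}\Big)^2\right\rceil.$$

Each of the three terms multiplying $\Gamma^2$ is then at most $1/9$. Since $1/3<1/e$, induction shows that epoch $s$ ends with mean squared error at most $\Gamma_s^2$. For $S=\lceil\log(\Gamma_0^2/\varepsilon^2)\rceil$ we have $\Gamma_S\le\varepsilon<\Gamma_{S-1}$, so $\sum_{s=1}^S\Gamma_{s-1}^{-2}\le2/\varepsilon^2$. Summing the lengths proves the following.

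**Corollary 2.8 (Complexity with scheduled restarting)** *Under Assumptions 2.1 and 2.2, with $r$ and $\beta$ fixed, restarted AG-EG outputs a point $z$ with $\mathbb E\|z-z^*\|^2\le\varepsilon^2$ after a total number of iterations*

$$\mathcal O\left(\Big(\sqrt{\frac L\mu}+\frac M\mu\Big)\Big\lceil\log\frac{\Gamma_0}\varepsilon\Big\rceil+\frac{\sigma^2}{\mu^2\varepsilon^2}\right).$$

### 2.5 Extension to Proximal Steps

For the general problem (1), absorb the indicator of $\mathcal Z$ into $J$, assumed proper, closed and convex. The solution satisfies $-\nabla\mathcal F(z^*)-\mathcal H(z^*)\in\partial J(z^*)$. Euclidean proximal AG-EG starts in $\operatorname{dom}J$ and replaces each update $z_{t-1}-\eta_tv$ in (3) by

$$\arg\min_z\big\{\eta_t\langle v,z\rangle+\eta_tJ(z)+\tfrac12\|z-z_{t-1}\|^2\big\}.$$

**Corollary 2.9 (Proximal AG-EG)** *Theorem 2.5 and Corollary 2.8 hold unchanged for Euclidean proximal AG-EG.*

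The proof is in §C.2.

## 3 Implications for Saddle-Point Problems

Consider $\min_x\max_y F(x)+x^\top\mathbf By-G(y)$, where $F$ and $G$ have smoothness constants $L_F,L_G$ and strong convexity constants $\mu_F,\mu_G>0$. Following Du et al. [2022], substitute $\hat y=\sqrt{\mu_G/\mu_F}\,y$. The result is an instance of (1) with

$$\mu=\mu_F,\qquad \frac L\mu=\frac{L_F}{\mu_F}\vee\frac{L_G}{\mu_G},\qquad\frac M\mu=\sqrt{\frac{\lambda_{\max}(\mathbf B^\top\mathbf B)}{\mu_F\mu_G}}.$$

Corollary 2.8 therefore recovers Corollary 3.1 of Yuan et al. [2023], with error and noise measured in the rescaled variables.

Here $\mathcal H$ is skew-symmetric, so Theorem 2.3 applies with $M_\mu^2=M^2+\mu^2$, that is, with $\kappa=\kappa_\beta+\beta$. For this class, the corrected and published thresholds agree in the limit $\beta\to0$ used for deterministic problems.

## 4 Conclusions

The optimal rate of restarted stochastic AG-EG follows from a single potential inequality, with no separate control of the iterates. The same inequality covers the direct and Euclidean proximal variants. We have not revisited the supplementary results of Yuan et al. [2023] on non-Euclidean Bregman divergences and on purely bilinear games, which lie outside their main theorem.

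## References

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

Y. Chen, G. Lan, and Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.*, 165, 2017. Theorem numbers refer to arXiv:1403.4164.

S. S. Du, G. Gidel, M. I. Jordan, and C. J. Li. Optimal extragradient-based stochastic bilinearly-coupled saddle-point optimization. arXiv:2206.08573, 2022.

F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*, 23(4), 2013.

K. Huang, N. Wang, and S. Zhang. An accelerated variance reduced extra-point approach to finite-sum VI and optimization. arXiv:2211.03269, 2022.

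G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12, 1976.

J. Lee, E. K. Ryu, and C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.

C. J. Li, A. Yuan, G. Gidel, Q. Gu, and M. I. Jordan. Nesterov meets optimism: Rate-optimal separable minimax optimization. *ICML*, 2023. arXiv:2210.17550.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15(1), 2004.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.

A. Taylor and F. Bach. Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019.

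P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

H. Yuan, C. J. Li, G. Gidel, M. I. Jordan, Q. Gu, and S. S. Du. Optimal extragradient-based algorithms for stochastic variational inequalities with separable structure. *NeurIPS*, 2023.

J. Zhang, M. Hong, and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 194, 2022.

## A Related Work

**Accelerated mirror-prox and AG-EG.** Iteration (3) is the Euclidean form of the stochastic accelerated mirror-prox method of Chen et al. [2017]. For $\alpha_t=2/(t+1)$, their Theorem 3.1 allows increasing $t/\eta_t$ on bounded domains, and their Theorem 3.3 allows unbounded domains when $t/\eta_t$ is constant. A constant ratio, also used by Novoselov et al. [2026, Appendix L], makes gaps and distances telescope together. It gives rates of the same order, but it excludes the step sizes (5) whenever $M>0$.

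Yuan et al. [2023], extending Du et al. [2022], treat (5) on unbounded domains by bootstrapping. Theirs is the simplest earlier proof of (7) that we know. The optimistic variant of Li et al. [2023] likewise relies on a separate nonexpansiveness lemma.

**Potential functions.** Potentials with an additive variance term are a standard tool [Taylor and Bach, 2019]. Huang et al. [2022] use a gap-plus-distance potential for strongly monotone finite-sum VIs. Lee et al. [2026] obtain the optimal deterministic rate for a different algorithm, using a five-term Lyapunov function and the same centering as §B.1.

**Origin of the ingredients.** Identity (13) and its proximal version are the classical extragradient estimates [Korpelevich, 1976, Nemirovski, 2004], and (14) is the usual acceleration estimate [Tseng, 2008]. Chen et al. [2017] combined the two. The splitting of the noise by $r$ and $\beta$, and the treatment of the strong convexity shift, follow Yuan et al. [2023]. The use of a nonnegative gap to absorb changing weights is the device of Beck and Teboulle [2009, Lemma 4.1]. Each ingredient is proved below.

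## B Proofs of Main Results

### B.1 Centering and an Auxiliary Lemma

Translate so that $z^*=0$. Subtract $\mathcal F(0)+\langle\nabla\mathcal F(0),z\rangle$ from $\mathcal F$, add $\nabla\mathcal F(0)=-\mathcal H(0)$ to $\mathcal H$, and shift the oracles accordingly. The assumptions are unaffected. So are the iterates, because (3) uses only sums of the two oracles. We may therefore assume

$$\tfrac\mu2\|z\|^2\le\mathcal F(z)\le\tfrac L2\|z\|^2,\qquad\langle\mathcal H(z),z\rangle\ge0. \tag{8}$$

**Lemma B.1 (One step)** *Let Assumptions 2.1 and 2.2 hold, now allowing $L\ge\mu\ge0$. Suppose that $\mathcal F(0)=0$ and that, for some $\nu\ge0$, $\langle\mathcal H(z),z\rangle\ge\nu\|z\|^2$ for all $z$. If*

$$2\nu\eta_t+L\alpha_t\eta_t+(1+\beta)M^2\eta_t^2\le r, \tag{9}$$

*then the iterates (3) satisfy*

$$\mathbb E\Big[\|z_t\|^2+\tfrac{2\eta_t}{\alpha_t}\mathcal F(z^{\rm ag}_{t-1/2})\Big]\le\mathbb E\Big[(1-\nu\eta_t)\|z_{t-1}\|^2+(1-\alpha_t)\tfrac{2\eta_t}{\alpha_t}\mathcal F(z^{\rm ag}_{t-3/2})\Big]+3\sigma^2\eta_t^2. \tag{10}$$

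The proof is in §C.1. The main theorem needs only $\nu=0$.

### B.2 Proof of Theorem 2.5

**Step 1. The potential.** Since $L\alpha_t\le rK/t$ and $c\eta_t\le1$, condition (9) holds with $\nu=0$:

$$L\alpha_t\eta_t+r(c\eta_t)^2\le r\eta_t(K/t+c)=r.$$

Put $\eta_0=0$ and

$$\Phi_t=\mathbb E\big[\|z_t\|^2+(t+1)\eta_t\,\mathcal F(z^{\rm ag}_{t-1/2})\big].$$

The left side of (10) is $\Phi_t$. On the right side, $\mathcal F\ge0$ has coefficient $(t-1)\eta_t=\frac{t(t-1)}{K+ct}\le t\eta_{t-1}$. Hence

$$\Phi_t\le\Phi_{t-1}+3\sigma^2\eta_t^2. \tag{11}$$

**Step 2. Summation.** We have $\Phi_0=R^2$, $\eta_s\le s\eta_1$ and $3\sum_{s=1}^Ts^2\le T(T+1)^2$. So for $t\le T$,

$$\Phi_t\le R^2+\sigma^2\eta_1^2T(T+1)^2=R^2+(B\eta_1)^2\Gamma^2. \tag{12}$$

By (8), $\Phi_T\ge\frac\mu2(T+1)\eta_T\,\mathbb E\|z^{\rm ag}_{T-1/2}\|^2$, which proves (6).

For $\Gamma=CR$, the right side of (6) equals $\frac{2(KA+cTA)R^2}{\mu T(T+1)}$. Since $B\eta_1\le K\eta_1\le1$,

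$$KA\le K+C^2B\le\tfrac{2L}r+(1+C^2)B.$$

Substituting $(1+C^2)BR^2=(\frac1C+C)\sigma R\sqrt T(T+1)$ gives (7). $\square$

### B.3 Proof of Theorem 2.3

After centering, the direct approach is (3) applied to $f(z)=\mathcal F(z)-\frac\mu2\|z\|^2$ and $\mathcal H(z)+\mu z$, with the same noise. Apply Lemma B.1 to this pair, with constants $L-\mu$, $M_\mu$ and $\nu=\mu$. For $\eta_t=\alpha_t/\mu$, condition (9) reads $2\alpha_t+\kappa\alpha_t^2\le r$, which is equivalent to $\alpha_t\le\bar\alpha$. Thus $\Psi_t=\mathbb E[\|z_t\|^2+\frac2\mu f(z^{\rm ag}_{t-1/2})]$ satisfies

$$\Psi_t\le(1-\alpha_t)\Psi_{t-1}+3\sigma^2\alpha_t^2/\mu^2.$$

By (8), $\Psi_t\ge\mathbb E\|z_t\|^2$ and $\Psi_0\le\frac L\mu R^2$. Unrolling the recursion gives (4). $\square$

## C Proof of the Auxiliary Lemma

### C.1 Proof of Lemma B.1

Drop the index on $\alpha_t$ and $\eta_t$, and abbreviate

$$(x,y,x^+)=(z_{t-1},z_{t-1/2},z_t),\qquad(a,m,a^+)=(z^{\rm ag}_{t-3/2},z^{\rm md}_{t-1},z^{\rm ag}_{t-1/2}),\qquad u=y-x.$$

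Let $\delta,e,e'$ be the three oracle errors, so that $y=x-\eta p$ and $x^+=x-\eta q$ with

$$p=\nabla\mathcal F(m)+\delta+\mathcal H(x)+e,\qquad q=\nabla\mathcal F(m)+\delta+\mathcal H(y)+e'.$$

**Step 1. A pathwise bound.** Expanding the squares gives

$$\|x^+\|^2=\|x\|^2-2\eta\langle q,y\rangle+\eta^2\|q-p\|^2-\|u\|^2. \tag{13}$$

Apply (2) with $z'=m$, using the upper bound at $z=a^+$ and the lower bound at $z=(1-\alpha)a$. We have $a^+-m=\alpha u$ and $a^+-(1-\alpha)a=\alpha y$. Also $\mathcal F((1-\alpha)a)\le(1-\alpha)\mathcal F(a)$, by convexity and $\mathcal F(0)=0$. Therefore

$$\mathcal F(a^+)\le(1-\alpha)\mathcal F(a)+\alpha\langle\nabla\mathcal F(m),y\rangle+\tfrac{L\alpha^2}2\|u\|^2. \tag{14}$$

Add $2\eta/\alpha$ times (14) to (13). The terms $\langle\nabla\mathcal F(m),y\rangle$ cancel, and $2\langle\mathcal H(y),y\rangle\ge2\nu\|y\|^2\ge\nu\|x\|^2-2\nu\|u\|^2$. So the left bracket of (10) exceeds the right bracket by at most

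$$(2\nu\eta+L\alpha\eta-1)\|u\|^2+\eta^2\|q-p\|^2-2\eta\langle\delta+e',y\rangle. \tag{15}$$

**Step 2. Expectation.** The error $e'$ has mean zero given $(x,y,e)$, and $\delta$ has mean zero given $x$. With Young's inequality, this gives

$$\mathbb E\|q-p\|^2=\mathbb E\|\mathcal H(y)-\mathcal H(x)-e\|^2+\mathbb E\|e'\|^2\le(1+\beta)M^2\,\mathbb E\|u\|^2+\big(2+\tfrac1\beta\big)\sigma_{\rm Bil}^2,$$

$$-2\eta\,\mathbb E\langle\delta+e',y\rangle=-2\eta\,\mathbb E\langle\delta,u\rangle\le(1-r)\,\mathbb E\|u\|^2+\tfrac{\eta^2}{1-r}\sigma_{\rm Str}^2.$$

Insert both bounds into the expectation of (15). The total coefficient of $\mathbb E\|u\|^2$ is nonpositive by (9), and the remaining terms sum to $3\sigma^2\eta^2$. $\square$

### C.2 The Proximal Version and Proof of Corollary 2.9

After translating $z^*$ to $0$, replace $\mathcal F$, $\mathcal H$ and $J$ by

$$\mathcal F(z)-\mathcal F(0)-\langle\nabla\mathcal F(0),z\rangle,\qquad\mathcal H(z)-\mathcal H(0),\qquad J(z)-J(0)+\langle\nabla\mathcal F(0)+\mathcal H(0),z\rangle.$$

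The iterates are unchanged, (8) holds, and $J\ge0=J(0)$. With $p$ and $q$ as in §C.1, optimality of the two proximal steps gives

$$\eta J(x^+)\le\langle x-\eta q-x^+,x^+\rangle,\qquad\eta J(y)-\eta J(x^+)\le\langle x-\eta p-y,y-x^+\rangle.$$

Twice their sum rearranges to

$$\|x^+\|^2+2\eta J(y)\le\|x\|^2-2\eta\langle q,y\rangle-\|u\|^2+2\eta\langle q-p,y-x^+\rangle-\|y-x^+\|^2.$$

The last two terms sum to at most $\eta^2\|q-p\|^2$. Thus (13) holds as an inequality with $2\eta J(y)$ added on the left.

Add the convexity bound $J(a^+)\le(1-\alpha)J(a)+\alpha J(y)$ to (14). The terms in $J(y)$ then cancel in Step 1, and §C.1 yields (10) with $\mathcal F+J$ in place of $\mathcal F$. Since $\mathcal F(z)+J(z)\ge\frac\mu2\|z\|^2$, the proof in §B.2 and the restarting argument apply unchanged. $\square$
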